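\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}

\newcommand{\SD}{{\rm SD}}
\newcommand{\PSD}{\Phi_{\rm SD}}
\newcommand{\PLB}{\Phi_{\rm SD}^{\rm LB}}
\newcommand{\LHD}{{\rm LHD}}
\newcommand{\GF}{{\rm GF}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}

\title{Latin hypercube designs attaining the lower bound of the stratified
uniform projection criterion under fixed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform projection criterion $\PSD$ under the stratified $L_2$-discrepancy has a lower bound that is attained by designs equidistant in a weighted hierarchical distance. The known examples are balanced at every resolution. For a Latin hypercube design with $n=s^p$ runs, $p\ge2$, this forces the number of factors $m$ to be a multiple of $(n-1)/(s-1)$. We ask which $m$ become possible once the weights are fixed. For every base $s\ge 2$ and all positive weights, we show that they are, with finitely many exceptions, the multiples of an explicit integer. For constant weights this integer is $1$ when $p$ is odd and $s+1$ when $p$ is even. For constant weights and a fixed prime power $s$, explicit constructions cover all such multiples beyond $n(\log n)^{O(1)}$, which is best possible up to the logarithmic factor, and also attain the bound with only $(s+1)n/s^2$ factors. For exponential weights with any algebraic or almost any real parameter, we find the exponent at which the gap to the bound decays along the remaining $m$. Finally, for $s^3$ runs, constant weights and all large $m$ not divisible by $s^2+s+1$, no Latin hypercube design minimizes both $\PSD$ and the full stratified $L_2$-discrepancy.
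\end{abstract}

\section{Introduction}

Space-filling designs are a basic tool in computer experiments \citep{Fang06}, and Latin hypercube designs \citep{McKay79} are the most widely used class. A design is usually selected from this class by minimizing a discrepancy or a distance-based criterion. Since the class is too large to search exhaustively, optimality is normally certified by attaining a lower bound. It is therefore important to know the design sizes at which a bound can be attained.

When few factors are active, low-dimensional projections matter most. \citet{SunWangXu19} accordingly averaged the centered $L_2$-discrepancy over all pairs of factors, and related the resulting uniform projection criterion to the $L_1$-distances between runs. Latin hypercube designs that are equidistant in the $L_1$-distance were constructed by \citet{WangXiaoXu18}. \citet{TianXu25} introduced the stratified $L_2$-discrepancy, which combines uniformity on nested grids in a base $s$ through a sequence of weights.

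Recently, \citet{LiuWang26} studied the two-dimensional projection average $\PSD$ of the squared stratified $L_2$-discrepancy. They proved a lower bound $\PLB$ for U-type designs, with equality if and only if the runs are equidistant in a weighted hierarchical distance. They also gave a balance condition that characterizes equidistance under all weights simultaneously. The designs known to attain $\PLB$ satisfy this condition. They include the multiplication-table designs of \citet{TianXu24,TianXu25} and the designs from an unpublished manuscript of Gao and coauthors, described in \citet[Section~4.2]{LiuWang26}. For a Latin hypercube design with $n=s^p$ runs, $p\ge2$, balance requires the number of factors $m$ to be a multiple of $(n-1)/(s-1)$. The same divisibility is familiar from linear codes of full support that are equidistant in the Hamming distance \citep{Bonisoli84}.

An experimenter, however, works with one set of weights. In this paper we ask for which $m$ a Latin hypercube design attains $\PLB$ when the weights are fixed. For all $s,p\ge2$ and all positive weights, we determine these $m$ up to finitely many exceptions. Under constant weights, which are used throughout the numerical studies of \citet{LiuWang26}, the divisibility restriction almost disappears: the bound is attained for \emph{every} large $m$ if $p$ is odd, and for every large multiple of $s+1$ if $p$ is even. When $s$ is a fixed prime power, we construct these designs as soon as $m\ge n(\log n)^{O(1)}$, whereas $m>n/s$ is necessary. For $p\ge3$ we also construct designs with fewer factors than balance permits; in base two they have $3n/4$ factors instead of $n-1$. Under exponential weights, both the attainable $m$ and the gap to the bound depend on arithmetic properties of the weight parameter.

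Section~\ref{sec:prelim} fixes notation and recalls the lower bound. Section~\ref{sec:period} treats attainability for general weights, and Section~\ref{sec:const} gives the constructions for constant weights. Section~\ref{sec:num} contains numerical illustrations. Section~\ref{sec:further} examines the gap to the bound and the relation with the full discrepancy, and Section~\ref{sec:disc} discusses what remains open. Proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Unless stated otherwise, $s\ge2$ and $p\ge2$ are integers, and
\[
n=s^p,\qquad N_j=\frac{s^j-1}{s-1},\qquad N=N_p .
\]
A Latin hypercube design $\LHD(n,m)$ is an $n\times m$ matrix $D=(x_{ak})$ whose columns are permutations of $\{0,\ldots,n-1\}$. Columns may be repeated. Optimality always refers to the class of all $\LHD(n,m)$.

Levels are written with $p$ digits in base $s$, the most significant first. The Niederreiter--Rosenbloom--Tsfasman distance $\rho(x,x')$ is $p$ minus the number of leading digits that $x$ and $x'$ share. In a given column, the runs whose levels begin with the same $i$ digits form an \emph{$i$-cell}, of size $s^{p-i}$. For distinct runs $a$ and $b$, let $c_i(a,b)$ be the number of columns in which they lie in the same $i$-cell. Then $c_p(a,b)=0$ and
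\begin{equation}\label{eq:rowsum}
\sum_{b\ne a}c_i(a,b)=m(s^{p-i}-1)\qquad\text{for every run }a.
\end{equation}
Hence the average of $c_i(a,b)$ over pairs is $\bar c_i=mN_{p-i}/N$. We write $I$ and $J$ for the identity and all-one matrices of order $n$.

\subsection{The criterion $\PSD$ and equidistant designs}

Let $\omega(0),\ldots,\omega(p)$ be positive weights and put $w_i=\omega(i)/s^i$. \emph{Exponential weights} are $\omega(i)=y^i$ with $y\in(0,1]$, and \emph{constant weights} are the case $y=1$. Let $f(x,x')=\sum_{i=0}^{p-\rho(x,x')}w_i$. The stratified $L_2$-discrepancy \citep[Theorem~1]{TianXu25} is given by
\begin{equation}\label{eq:SD}
\SD^2(D)=-\Bigl(\sum_{i=0}^p\frac{w_i}{s^i}\Bigr)^m+\frac1{n^2}\sum_{a,b=1}^n\prod_{k=1}^m f(x_{ak},x_{bk}).
\end{equation}
For $m\ge2$, $\PSD(D)$ is the average of $\SD^2$ over the two-column subdesigns of $D$. The weighted hierarchical distance between distinct runs is
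\begin{equation}\label{eq:dist}
d_{ab}=\sum_{i=1}^p w_i\{m-c_i(a,b)\}.
\end{equation}
Its average $\bar d$ over pairs is the same for every $\LHD(n,m)$. Theorems~1 and~2 of \citet{LiuWang26} give
\begin{equation}\label{eq:LW}
\PSD(D)=\PLB+\frac{1}{n^2m(m-1)}\sum_{a\ne b}(d_{ab}-\bar d)^2,
\qquad
\PLB=\frac1{m-1}\Bigl(\frac{m\tau^2}{n-1}-\sigma^2\Bigr).
\end{equation}
Here the sum is over ordered pairs, $\tau=\sum_{i=1}^p w_i(1-s^{-i})$, and $\sigma^2$ is the variance of $f(x,x')$ for independent uniform levels $x,x'$.

We call $D$ \emph{equidistant} if $d_{ab}=\bar d$ for all $a\ne b$, which by \eqref{eq:LW} means that $D$ attains $\PLB$. We call $D$ \emph{balanced} if it satisfies the condition of \citet{LiuWang26},
\begin{equation}\label{eq:bal}
c_i(a,b)=\bar c_i\qquad\text{for all }a\ne b\text{ and }1\le i\le p-1.
\end{equation}
Both properties are preserved by juxtaposing designs. Balance implies equidistance, and it requires $N\mid m$ because $\bar c_{p-1}=m/N$.

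Two balanced designs will be used. The \emph{complete design} has all $n!$ permutations as columns. For a prime power $s$, the \emph{field design} is the multiplication table of \citet{TianXu24} with one column kept from each class of proportional columns. Its runs are the elements $a\in\GF(s^p)$, its $N$ factors are representatives $v$ of $\GF(s^p)^*/\GF(s)^*$, and the digits of an entry are the coordinates of $av$ in a fixed basis over $\GF(s)$. It is balanced because, for $a\ne b$, the product $(a-b)v$ meets every one-dimensional subspace once.

\section{Attainability of the lower bound under fixed weights}\label{sec:period}

In an equidistant design, $\sum_i w_ic_i(a,b)$ equals its average, and the $c_i(a,b)$ are integers. This suggests the following definition.

\begin{defi}\label{def:g}
Let $\Lambda=\Z w_1+\cdots+\Z w_{p-1}$ and $\bar w=N^{-1}\sum_{i=1}^{p-1}N_{p-i}w_i$. The \emph{period} $g$ is the least positive integer with $g\bar w\in\Lambda$.
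\end{defi}

The period divides $N$. Our first result shows that it is the only obstruction when there are many factors.

\begin{theorem}\label{thm:period}
Fix $s\ge2$, $p\ge2$ and positive weights. If an $\LHD(s^p,m)$ attains $\PLB$, then $g\mid m$. Conversely, for every sufficiently large multiple $m$ of $g$, some $\LHD(s^p,m)$ attains $\PLB$.
\end{theorem}

The proof follows the approach of \citet{GraverJurkat73} and \citet{Wilson73} to block designs, in which negative multiplicities are allowed first and then removed. The step specific to our setting is to alter the counts $c_i$ at one resolution while all other resolutions stay fixed.

\begin{example}\label{ex:const}
For constant weights, $\Lambda=s^{1-p}\Z$. Summing two geometric series gives
\begin{equation}\label{eq:res}
s^{p-1}\bar w=\frac1N\sum_{j=1}^{p-1}s^{j-1}N_j=\frac{N_{p-1}}{s+1},
\end{equation}
so the denominator $N$ cancels. Modulo $s+1$, the number $N_{p-1}$ is $0$ for odd $p$ and $1$ for even $p$. Hence $g=1$ for odd $p$, and $g=s+1$ for even $p$.
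\end{example}

For constant weights the method also gives the exact minimum when $g\nmid m$.

\begin{coro}\label{cor:min}
Fix $s\ge2$ and $p\ge2$, and use constant weights. Let $\vartheta=0$ if $p$ is odd, and let $\vartheta$ be the fractional part of $m/(s+1)$ if $p$ is even. For all sufficiently large $m$, the minimum of $\PSD$ over all $\LHD(n,m)$ equals
\[
\PLB+\frac{s^2(n-1)\,\vartheta(1-\vartheta)}{n^3m(m-1)}.
\]
\end{coro}

\begin{example}\label{ex:exp}
Consider exponential weights. If $y$ is transcendental, then $w_1,\ldots,w_{p-1}$ are linearly independent over $\Q$. Equidistance is then the same as balance, and $g=N$.

Now let $y=1/\ell$ for a positive integer $\ell$, and put $q=s\ell$. Then $g=N/\gcd(N,P)$, where $P=\sum_{j=1}^{p-1}N_jq^{j-1}$. From $(q-1)P=Nq^{p-1}-\sum_{j=0}^{p-1}(sq)^j$ we obtain
\[
(q-1)(sq-1)P\equiv 1-\ell^p\pmod N .
\]
If $\ell$ is a power of $s$, it follows that $g$ divides $(q-1)(sq-1)$ for every $p$. If no positive power of $\ell\ge2$ is a power of $s$, then $\gcd(s^p-1,\ell^p-1)=e^{o(p)}$ by the theorem of \citet{BCZ03}, and so $g=n^{1-o(1)}$ as $p\to\infty$. In base two, for instance, the period divides $21$ when $y=1/2$, but grows almost linearly in $n$ when $y=1/3$.
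\end{example}

The exceptions in Theorem~\ref{thm:period} do occur.

\begin{prop}\label{prop:nec}
Under constant weights, suppose that an $\LHD(s^p,m)$ with $s,p\ge2$ attains $\PLB$. Let $r\in\{0,\ldots,s-1\}$ be the residue of $m$ modulo $s$. Then
\[
m\ge\frac{n^2-1}{sn-1}>\frac ns\qquad\text{and}\qquad m\ge rN .
\]
\end{prop}

\section{Optimal Latin hypercube designs under constant weights}\label{sec:const}

The proof of Theorem~\ref{thm:period} uses the complete design, so its threshold for $m$ is very large. In this section the weights are constant and $s$ is a prime power, and we come close to the order of magnitude in Proposition~\ref{prop:nec}. Digits in $\GF(s)$ are identified with $0,\ldots,s-1$ by any fixed bijection.

For constant weights, \eqref{eq:dist} becomes
\begin{equation}\label{eq:L}
d_{ab}=\frac{L_{ab}-m}{(s-1)n},\qquad L_{ab}=\sum_{k=1}^m s^{\rho(x_{ak},x_{bk})}.
\end{equation}
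There are $(s-1)s^{j-1}$ levels at distance $\rho=j\ge1$ from a given level. Hence the average of $L_{ab}$ over pairs is $m\mu_p$, where
\begin{equation}\label{eq:mu}
\mu_p=\frac{s}{s+1}\,(s^p+1).
\end{equation}
Formulas \eqref{eq:L} and \eqref{eq:mu} hold in every base. They also hold for $p=1$, where every Latin hypercube design is equidistant.

\subsection{Construction from truncated polynomial multiplication}

Write $p=2h$ or $p=2h+1$. Let $F=\GF(s)$ and $K=\GF(s^2)$, and fix $\xi\in K\setminus F$. Put $F_0=\{0\}$ if $p$ is even and $F_0=F$ if $p$ is odd. The runs are the $s^p$ polynomials
\[
a=a_0+a_1T+\cdots+a_hT^h,\qquad a_0\in F_0,\quad a_1,\ldots,a_h\in K.
\]
The factors are the $(s+1)s^{p-2}$ polynomials
\[
v=v_0+v_1T+\cdots+v_hT^h,\qquad v_1,\ldots,v_{h-1}\in K,\quad v_h\in F_0,
\]
where $v_0$ ranges over $s+1$ representatives of $K^*/F^*$. For $1\le j\le h$, write the coefficient of $T^j$ in $av$ as $\alpha_j+\beta_j\xi$ with $\alpha_j,\beta_j\in F$. The entry in run $a$ and factor $v$ has the digits
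\begin{equation}\label{eq:digits}
(\alpha_h,\ldots,\alpha_1,\ a_0,\ \beta_1,\ldots,\beta_h),
\end{equation}
where the middle digit $a_0$ is omitted if $p$ is even.

Linear codes of constant weight over finite rings have been studied for other weight functions; see \citet{Wood02}. The feature needed here is the mirrored order of the digits in \eqref{eq:digits}. It makes a surplus of coincidences at fine resolutions cancel a deficit at coarse ones.

\begin{theorem}\label{thm:ring}
For every prime power $s$ and every $p\ge2$, the design \eqref{eq:digits} is an $\LHD(s^p,(s+1)s^{p-2})$ that attains $\PLB$ under constant weights. If $p\le4$, no $\LHD(s^p,m)$ with fewer factors does so.
\end{theorem}

For $p\ge3$ we have $(s+1)s^{p-2}<N$, so these designs have fewer factors than any balanced design. For every $p$, Proposition~\ref{prop:nec} shows that their number of factors is within a factor $1+1/s$ of the least possible.

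\subsection{A product construction and a nearly linear threshold}

The second construction places smaller designs on the parallel classes of an affine plane. Related couplings of a small design with an orthogonal array were used by \citet{LinMukerjeeTang09} for orthogonality and by \citet{LiLiuTang21} for maximin distance.

Let $t\ge u\ge1$. Let $D_1$ be an $\LHD(s^t,m)$ with columns $x_1,\ldots,x_m$, and label its runs by $\GF(s^t)$. Let $D_2$ be an $\LHD(s^u,m)$ with columns $x_1',\ldots,x_m'$, and label its runs by any subset $H\subseteq\GF(s^t)$ of size $s^u$. Define $D_1*D_2$ on the runs $(a,a')\in\GF(s^t)\times H$ by the columns
\begin{equation}\label{eq:prod}
s^u x_k(a+\theta a')+x_k'(a')\quad(\theta\in\GF(s^t))
\qquad\text{and}\qquad
s^t x_k'(a')+x_k(a),
\end{equation}
for $k=1,\ldots,m$.

\begin{prop}\label{prop:prod}
Let $s$ be a prime power and $t\ge u\ge1$. If $D_1$ and $D_2$ are equidistant under constant weights, then $D_1*D_2$ is an $\LHD(s^{t+u},(s^t+1)m)$ that is equidistant under constant weights.
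\end{prop}

Unequal $t$ and $u$ are allowed because $\mu_p$ is proportional to $s^p+1$. Thus, for one run size, both multipliers $s^t+1$ and $s^{t+1}+1$ with $t=\lceil p/2\rceil$ are available when $p\ge4$. They have order $\sqrt n$ and greatest common divisor at most two. Juxtaposition and recursion lead to our main result.

\begin{theorem}\label{thm:main}
Let $s$ be a prime power, $p\ge2$ and $n=s^p$, and use constant weights. Suppose that
\[
m\ge 7s^4\,p^{\,1+3\log_2 s}\,n .
\]
Then an $\LHD(n,m)$ attaining $\PLB$ exists if and only if $p$ is odd or $s+1$ divides $m$.
\end{theorem}

The constants have not been optimized. For fixed $s$ the threshold is $n(\log n)^{O(1)}$, and by Proposition~\ref{prop:nec} it cannot be replaced by $o(n)$. In base two with $p$ odd, the bound is thus attained for all $m$ beyond $O(n\log^4n)$, while balanced designs account for only one in every $n-1$ of these values.

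\section{Numerical illustrations}\label{sec:num}

For $s=2$ and $p=3$, the construction \eqref{eq:digits} gives
\[
D=\begin{pmatrix}
0&0&0&0&0&0\\
4&1&5&4&1&5\\
1&5&4&1&5&4\\
5&4&1&5&4&1\\
2&2&2&6&6&6\\
6&3&7&2&7&3\\
3&7&6&7&3&2\\
7&6&3&3&2&7
\end{pmatrix}.
\]
Two runs from the first four rows, or from the last four, have $(c_1,c_2)=(2,2)$. All other pairs have $(c_1,c_2)=(3,0)$. The design violates \eqref{eq:bal} at both resolutions, but $2c_1+c_2=6$ and $d_{ab}=15/4$ for every pair.

A natural competitor with the same size is a subdesign of the field design. The average of $\PSD$ over all such subdesigns equals the value for the whole field design. Table~\ref{tab:values} compares this average with Theorem~\ref{thm:ring}, using the formula for $\PLB$ in \eqref{eq:LW}. For $s=2$ we have $\tau\to2/3$ and $\sigma^2\to8/63$ as $p\to\infty$, so the ratio tends to $13/15$.

\begin{table}[htbp]
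\centering
\caption{The designs of Theorem~\ref{thm:ring} and the field designs under constant weights. The value $m^{\rm LB}$ is the least $m$ allowed by Theorem~\ref{thm:period} and Proposition~\ref{prop:nec}.}
\label{tab:values}
\begin{tabular}{ccccccccc}
\toprule
&&&&\multicolumn{2}{c}{Theorem~\ref{thm:ring}}&\multicolumn{2}{c}{Field design}&\\
$s$&$n$&$g$&$m^{\rm LB}$&$m$&$\PSD$&$m$&$\PSD$&Ratio\\
\midrule
2& 8&1& 6& 6&0.027100& 7&0.029704&0.912\\
2&16&3&12&12&0.015266&15&0.017232&0.886\\
2&32&1&18&24&0.008102&31&0.009254&0.876\\
2&64&3&36&48&0.004173&63&0.004792&0.871\\
3&27&1&12&12&0.002398&13&0.002606&0.920\\
\bottomrule
\end{tabular}
\end{table}

\section{Further results}\label{sec:further}

In this section $s\ge2$ is arbitrary, the run size is fixed, and $m$ tends to infinity.

\subsection{The gap to the lower bound under exponential weights}

When $g\nmid m$ the bound is missed. An optimal design then chooses its counts $c_i(a,b)$ so as to solve a problem of Diophantine approximation.

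\begin{theorem}\label{thm:gap}
Fix $s,p\ge2$ and use exponential weights with parameter $y$. Let $r$ be the dimension over $\Q$ of the span of $1,y,\ldots,y^{p-2}$. For every algebraic $y\in(0,1]$, and for Lebesgue-almost every $y\in(0,1]$,
\[
\min_{D}\PSD(D)-\PLB=m^{-2r+o(1)}
\]
as $m\to\infty$ through integers not divisible by $g$. The minimum is over all $\LHD(s^p,m)$.
\end{theorem}

The exponent is $-2$ for rational $y$ and $-2(p-1)$ for almost every $y$. When no value of $y$ is preferred, \citet{LiuWang26} suggest checking whether a ranking of designs is stable in $y$. For many factors, the next result says when exact optimality is stable.

\begin{coro}\label{cor:ally}
Fix $s\ge2$ and $p\ge3$. For all sufficiently large $m$, there is an $\LHD(s^p,m)$ minimizing $\PSD$ simultaneously for all $y\in(0,1]$ if and only if $N\mid m$.
\end{coro}

\subsection{Relation with the full stratified $L_2$-discrepancy}

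\citet{LiuWang26} observed that a design attaining the lower bound of \citet{TianXu25} for $\SD$ also attains $\PLB$. The corresponding implication between minimizers is false in general.

\begin{theorem}\label{thm:SD}
Fix $s\ge2$, let $p=3$, and use constant weights. For all sufficiently large $m$ not divisible by $s^2+s+1$, no design minimizes both $\SD$ and $\PSD$ among all $\LHD(s^3,m)$.
\end{theorem}

\section{Discussion}\label{sec:disc}

Fixing the weights allows imbalances at different resolutions to cancel. For Latin hypercube designs with many factors, the period $g$ measures exactly how much this enlarges the set of sizes at which $\PLB$ is attained. Under constant weights it replaces the modulus $(n-1)/(s-1)$ by $1$ or $s+1$.

Several questions remain open. We do not know whether the logarithmic factor in Theorem~\ref{thm:main} can be removed, or whether a comparable threshold holds when $s$ is not a prime power. For a prime power $s$ and $p\ge5$, we have only placed the least attainable $m$ under constant weights between $n/s$ and $(s+1)n/s^2$. It would also be useful to extend Theorem~\ref{thm:SD} to $p\ge4$, and to treat U-type designs with fewer levels than runs.

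\appendix
\section{Proofs}

\subsection{Signed designs and the results of Section~\ref{sec:period}}

For a design, let $C_i$ be the symmetric matrix with entries $c_i(a,b)$ and zero diagonal, $1\le i\le p-1$. A \emph{signed design} is a formal integer combination of columns. Its \emph{size} is the sum of the coefficients, and its matrices $C_i$ are defined by linearity. Adding sufficiently many copies of the complete design turns a signed design into a design, and changes each $C_i$ by an integer multiple of $J-I$.

Let $\mathcal Z$ be the group of symmetric integer $n\times n$ matrices with zero diagonal and zero row sums.

\begin{lemma}\label{lem:trade}
Let $1\le i\le p-1$ and $Z\in\mathcal Z$. There is a signed design of size zero with $C_i=\kappa Z$ and $C_j=0$ for all $j\ne i$. Here $\kappa=4$ if $s=2$, $i=1$ and $p\ge3$, and $\kappa=1$ otherwise.
\end{lemma}

\begin{proof}
Write $u\odot v=uv^\top+vu^\top$, and let $e_a$ denote a unit vector. We first show that $\mathcal Z$ is generated by the matrices
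\begin{equation}\label{eq:cycle}
(e_a-e_{a'})\odot(e_b-e_{b'}),\qquad a,a',b,b'\text{ distinct}.
\end{equation}
Given an element of $\mathcal Z$, subtract multiples of $(e_a-e_1)\odot(e_b-e_2)$ to clear its entries with $a,b\ge3$. In each row $a\ge3$ the two remaining entries are then opposite. For $a\ge4$, clear them with $(e_a-e_3)\odot(e_1-e_2)$. What remains is a symmetric matrix on $\{1,2,3\}$ with zero diagonal and zero row sums, and it must vanish.

Let $\mathcal G$ be the set of matrices $C_i$ of signed designs of size zero that have $C_j=0$ for all $j\ne i$. It is a group, and it is invariant under permutations of the runs. It therefore suffices to show that $\mathcal G$ contains $\kappa$ times one matrix of the form \eqref{eq:cycle}.

Take any column, and two of its $i$-cells inside one $(i-1)$-cell. Write them as disjoint unions $A\cup B$ and $A'\cup B'$, where $A$ and $A'$ are $(i+1)$-cells. Form a new column by exchanging the first $i+1$ digits of the runs in $A$ with those of the runs in $A'$, leaving their later digits unchanged. For $j\ne i$, the partition of the runs into $j$-cells is unchanged. The difference of the two columns shows that
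\[
u\odot v\in\mathcal G,\qquad u=\one_{A'}-\one_A,\quad v=\one_B-\one_{B'} .
\]
Choose $a\in A'$ and $b\in B$.

If $s\ge3$ or $i\ge2$, there is a third $i$-cell, and we choose distinct runs $a',b'$ in it. The transposition of $a$ and $a'$ fixes $v$ and sends $u$ to $u-(e_a-e_{a'})$. Hence $(e_a-e_{a'})\odot v\in\mathcal G$. Transposing $b$ and $b'$ and subtracting again gives \eqref{eq:cycle}.

If $s=2$ and $i=1$, choose $a'\in A$ and $b'\in B'$ instead. The same two steps give four times \eqref{eq:cycle}. If in addition $p=2$, then $u\odot v$ already has the form \eqref{eq:cycle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:period}]
In an equidistant design, $m\bar w=\sum_{i=1}^{p-1}w_ic_i(a,b)\in\Lambda$, so $g\mid m$.

Let $\mathcal M$ be the set of $m$ for which an equidistant $\LHD(n,m)$ exists. It contains $n!$ and is closed under addition, so it contains all large multiples of its greatest common divisor $g_0$. It remains to show that $g_0\mid g$. By adding copies of the complete design, we see that $g_0$ divides the size of every signed design for which $\sum_iw_iC_i$ is a multiple of $J-I$.

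Write $g\bar w=\sum_{i=1}^{p-1}z_iw_i$ with integers $z_i$, and put $\nu_i=g(s^{p-i}-1)-(n-1)z_i$. Then $\sum_i\nu_iw_i=0$. If $s$ is even, let $R$ be the adjacency matrix of a perfect matching on the runs. If $s$ is odd, every $\nu_i$ is even, and we let $R$ be half the adjacency matrix of an $n$-cycle. In both cases
\[
C_i^*=z_i(J-I)+\nu_iR
\]
is a symmetric integer matrix with zero diagonal and row sums $g(s^{p-i}-1)$. Moreover, $\sum_iw_iC_i^*=g\bar w(J-I)$.

Let $D_0$ be any $\LHD(n,g)$. By \eqref{eq:rowsum}, $C_i^*-C_i(D_0)\in\mathcal Z$ for each $i$. If $s\ge3$, Lemma~\ref{lem:trade} corrects $D_0$ to a signed design of size $g$ with matrices $C_i^*$, and so $g_0\mid g$. If $s=2$, it corrects four copies of $D_0$ to a signed design of size $4g$ with matrices $4C_i^*$, and so $g_0\mid4g$. In this case the field design shows that $g_0$ divides the odd number $N$. Hence again $g_0\mid g$.
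\end{proof}

For constant weights, put
\[
X=(X_{ab})=\sum_{i=1}^{p-1}s^{p-1-i}C_i .
\]
By \eqref{eq:res}, its off-diagonal entries are integers with average $\bar X=mN_{p-1}/(s+1)$. By \eqref{eq:dist}, $d_{ab}-\bar d=-(s/n)(X_{ab}-\bar X)$.

\begin{proof}[Proof of Corollary~\ref{cor:min}]
For odd $p$, apply Theorem~\ref{thm:period} and Example~\ref{ex:const}. Let $p$ be even. Then $\vartheta$ is the fractional part of $\bar X$, so
\[
\sum_{a\ne b}(X_{ab}-\bar X)^2\ge n(n-1)\vartheta(1-\vartheta),
\]
with equality when all $X_{ab}$ belong to $\{\lfloor\bar X\rfloor,\lfloor\bar X\rfloor+1\}$. By \eqref{eq:LW}, it suffices to attain equality for all large $m$.

Fix $m_0\in\{1,\ldots,n!\}$ and an $\LHD(n,m_0)$, and let $X$, $\bar X$ and $\vartheta$ refer to this design. Since $s^2-1$ divides $n-1$, the number $\vartheta(n-1)$ is an integer multiple of $s-1$, and is even when $n$ is odd. There is therefore a simple regular graph of this degree on the runs. Let $A$ be its adjacency matrix and put $X^*=\lfloor\bar X\rfloor(J-I)+A$. Then $X^*-X\in\mathcal Z$. Lemma~\ref{lem:trade} with $i=p-1$, where $\kappa=1$, gives a signed design of size $m_0$ whose matrix $X$ is $X^*$. Adding copies of the complete design attains equality for all large $m\equiv m_0\pmod{n!}$.
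\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Let $B_{ki}$ be the $0$--$1$ matrix, with unit diagonal, indicating that two runs share an $i$-cell in column $k$. It is positive semidefinite. Put $M=\sum_{k=1}^m\sum_{i=1}^ps^{-i}B_{ki}$. By \eqref{eq:dist} and equidistance, $M-\bar dI$ is a multiple of $J$. Let $v$ be a unit vector with sum zero that is constant on the $1$-cells of the first column. Then $B_{1i}v=s^{p-i}v$ for $i\ge1$, and so
\[
\bar d=v^\top Mv\ge\sum_{i=1}^ps^{p-2i}=\frac{n^2-1}{(s^2-1)n}.
\]
By \eqref{eq:L} and \eqref{eq:mu}, $\bar d=m(sn-1)/\{(s^2-1)n\}$. This proves the first inequality.

Equidistance also gives $(s+1)X_{ab}=mN_{p-1}$. Reducing modulo $s$ yields $c_{p-1}(a,b)\equiv X_{ab}\equiv m$. Hence $c_{p-1}(a,b)\ge r$ for every pair, and averaging gives $m/N\ge r$.
\end{proof}

\subsection{The results of Section~\ref{sec:const}}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
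For fixed $v$, the map from $a$ to the digits \eqref{eq:digits} is $F$-linear. The coefficient of $T^j$ in $av$ is $a_jv_0$ plus terms in $a_0,\ldots,a_{j-1}$. Since $v_0\ne0$, the digits determine $a_0,a_1,\ldots,a_h$ in turn. Hence every column is a permutation.

Define the \emph{norm} of a nonzero digit string to be $s^{p+1-j}$, where $j$ is the position of its first nonzero digit. By linearity and \eqref{eq:L}, it suffices to show that for every $a\ne0$ the expected norm of \eqref{eq:digits} is $\mu_p$ when $v$ is chosen uniformly. If the first $r$ digits of a random string are uniform on $F^r$, the event that they are not all zero contributes
\begin{equation}\label{eq:head}
\sum_{j=1}^r\frac{s-1}{s^j}\,s^{p+1-j}=\frac{s}{s+1}\,(s^p-s^{p-2r})
\end{equation}
to the expected norm. Let $i$ be the least index with $a_i\ne0$.

Suppose first that $i\ge1$, and put $r=h-i\le h-1$. The coefficients of $av$ below $T^i$ vanish, and that of $T^i$ is $a_iv_0$. For $1\le j\le r$, the coefficient of $T^{i+j}$ is $a_iv_j$ plus terms in $v_0,\ldots,v_{j-1}$, and $v_j$ is uniform on $K$. Hence the first $r$ digits $\alpha_h,\ldots,\alpha_{i+1}$ are uniform on $F^r$ and independent of $v_0$.

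Condition on these digits being zero. The product $a_iv_0$ runs through representatives of $K^*/F^*$, so $\alpha_i\ne0$ for exactly $s$ of the $s+1$ values of $v_0$. For these values the norm is $s^{p-r}$. For the remaining value the first nonzero digit is $\beta_i$. It is followed by $r$ digits, so the norm is $s^{r+1}$. The expected norm is therefore
\[
\frac{s}{s+1}\,(s^p-s^{p-2r})+s^{-r}\,\frac{s\cdot s^{p-r}+s^{r+1}}{s+1}=\mu_p .
\]

Suppose next that $i=0$, so that $p=2h+1$ and $a_0\in F^*$. For $1\le j\le h$, the digit $\alpha_j$ is $a_0$ times the first coordinate of $v_j$ in the basis $1,\xi$, plus a function of $v_0,\ldots,v_{j-1}$. This coordinate is uniform on $F$, also for $j=h$. Hence the first $h$ digits are uniform. If they vanish, the norm is $s^{h+1}$. By \eqref{eq:head}, the expected norm is
\[
\frac{s}{s+1}\,(s^p-s)+s^{-h}s^{h+1}=\mu_p .
\]

It remains to prove minimality for $p\le4$. For $p=2$ it follows from $g=s+1$. For $p=3,4$, an equidistant design with fewer factors would have $m<N$. By Proposition~\ref{prop:nec} and Theorem~\ref{thm:period}, $m$ would be a multiple of $gs$ exceeding $s^{p-1}$. The least such multiple is $s^2+s$ for $p=3$ and $s^3+s^2$ for $p=4$, a contradiction.
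\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prod}]
Put $p=t+u$. In each column of \eqref{eq:prod} the entry determines first $a'$ and then $a$, so the column is a permutation. Consider distinct runs $(a,a')$ and $(b,b')$, and let $L$ be their sum in \eqref{eq:L}.

If $a'=b'$, then $a+\theta a'\ne b+\theta b'$ for every $\theta$. Each $\theta$ contributes $s^um\mu_t$, and the last $m$ columns contribute $m\mu_t$. By \eqref{eq:mu},
\[
L=(s^p+1)m\mu_t=(s^t+1)m\mu_p .
\]

If $a'\ne b'$, then $a+\theta a'=b+\theta b'$ for exactly one $\theta$, which contributes $m\mu_u$. Each of the other $s^t-1$ values contributes $s^um\mu_t$, and the last $m$ columns contribute $s^tm\mu_u$. Thus
\[
L=m\{(s^t-1)s^u\mu_t+(s^t+1)\mu_u\}
=(s^t+1)\,\frac{ms}{s+1}\,\{(s^t-1)s^u+s^u+1\}
=(s^t+1)m\mu_p . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity follows from Theorem~\ref{thm:period} and Example~\ref{ex:const}.

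For $p\ge1$, let $\mathcal K_p$ be the set of positive integers $k$ for which an equidistant $\LHD(s^p,(s+1)k)$ exists. It is closed under addition, and for $p\ge2$ it contains $s^{p-2}$ by Theorem~\ref{thm:ring}. Define the nondecreasing sequence
\[
\gamma_p=2\quad(p\le3),\qquad \gamma_p=2(2s^3)^{1+\lfloor\log_2(p-3)\rfloor}\quad(p\ge4).
\]
We claim that $\mathcal K_p$ contains every integer $k\ge\gamma_ps^p$.

The sets $\mathcal K_1$ and $\mathcal K_2$ contain all positive integers. The set $\mathcal K_3$ contains $s$, and it contains $N_3$ by juxtaposing $s+1$ field designs. These two numbers are coprime, so $\mathcal K_3$ contains every $k\ge(s-1)(N_3-1)=s^3-s$.

Let $p\ge4$ and argue by induction. Put $t=\lceil p/2\rceil$ and $\gamma=\gamma_{t+1}$. Then $2\le t\le p-2$ and $(t+1)-3=\lfloor(p-3)/2\rfloor$, so $\gamma_p=2s^3\gamma$. Let $U=s^t+1$ and $V=s^{t+1}+1$. Apply Proposition~\ref{prop:prod} to the pairs of exponents $(t,p-t)$ and $(t+1,p-t-1)$. By induction and the monotonicity of $\gamma_j$,
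\[
Uk_1\in\mathcal K_p\quad\text{for all }k_1\ge\gamma s^t,\qquad
Vk_2\in\mathcal K_p\quad\text{for all }k_2\ge\gamma s^{t+1}.
\]
Since $sU-V=s-1$ and $U\equiv2\pmod{s-1}$, we have $\gcd(U,V)=1$ for even $s$ and $\gcd(U,V)=2$ for odd $s$. In the second case, the element $s^{p-2}$ of $\mathcal K_p$ is odd. Every multiple of $\gcd(U,V)$ that is at least $UV$ is a nonnegative integer combination of $U$ and $V$. Hence $\mathcal K_p$ contains every integer
\begin{equation}\label{eq:thr}
k\ge\gamma(Us^t+Vs^{t+1})+UV+s^{p-2}.
\end{equation}
Now $U\le\frac54s^t$, $V\le\frac98s^{t+1}$, $2t\le p+1$ and $s\ge2$. These give
\[
Us^t+Vs^{t+1}\le\tfrac{23}{16}s^{p+3},\qquad
UV+s^{p-2}\le\tfrac{47}{64}s^{p+3}\le\tfrac12\gamma s^{p+3}.
\]
The right side of \eqref{eq:thr} is thus less than $2\gamma s^{p+3}=\gamma_ps^p$, which proves the claim.

For odd $p$ we have $N\equiv1\pmod{s+1}$. Any residue of $m$ modulo $s+1$ can then be supplied by at most $s$ field designs, which have at most $sN\le2n$ columns in total. For either parity of $p$, every multiple $m$ of $g$ with $m\ge\{(s+1)\gamma_p+2\}n$ is therefore attained. Finally, $\gamma_p\le4s^3p^{1+3\log_2s}$ and $4(s+1)\le6s$, so the stated threshold suffices.
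\end{proof}

\subsection{The results of Section~\ref{sec:further}}

Write $\|\cdot\|$ for the maximum norm. For $\theta\in\mathbb R^{p-1}$ and $H\ge0$, put
\[
\eta_\theta(H)=\sup_{|\beta|\le1}\ \min_{z\in\Z^{p-1},\ \|z\|\le H}\Bigl|\beta-\sum_iz_i\theta_i\Bigr| .
\]
If two coordinates of $\theta$ are linearly independent over $\Q$, they generate a dense subgroup of $\mathbb R$. In that case $\eta_\theta(H)\to0$ as $H\to\infty$.

\begin{lemma}\label{lem:approx}
Fix $s$, $p$ and $\theta$. There are constants $\delta,A>0$ such that, for every large $m$, some $\LHD(n,m)$ satisfies
\[
\Bigl|\sum_{i=1}^{p-1}\theta_i\{c_i(a,b)-\bar c_i\}\Bigr|\le A\,\eta_\theta(\delta m)\qquad\text{for all }a\ne b.
\]
\end{lemma}

\begin{proof}
Write $m=m_0+\ell\,n!$ with $0\le m_0<n!$. Start from $m_0$ arbitrary columns and $\ell$ copies of the complete design. The matrix $E=\sum_i\theta_i\{C_i-\bar c_i(J-I)\}$ is symmetric, has zero diagonal and zero row sums, and is bounded independently of $m$. Fix a basis $(Z_j)$ of the lattice $\mathcal Z$. The equations defining $\mathcal Z$ are rational, so this basis spans their real solution space. We may therefore write $E=Q\sum_j\beta_jZ_j$ with all $|\beta_j|\le1$, where $Q$ is a positive multiple of $4$ independent of $m$.

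By Lemma~\ref{lem:trade}, fix signed designs $S_{ij}$ of size zero with $C_i=QZ_j$ and all other count matrices zero. Choose integers $z_{ij}$ with $|z_{ij}|\le\delta m$ and $|\beta_j-\sum_iz_{ij}\theta_i|\le\eta_\theta(\delta m)$, and subtract $\sum_{i,j}z_{ij}S_{ij}$ from the design. If $\delta$ is small and $m$ is large, no multiplicity changes by more than $\ell$. The result is then an $\LHD(n,m)$. Its matrix $E$ is $Q\sum_j(\beta_j-\sum_iz_{ij}\theta_i)Z_j$, which gives the bound.
\end{proof}

We use two published results. Suppose that $y$ is a real algebraic number and that $1,y,\ldots,y^{r-1}$ are linearly independent over $\Q$. By \citet{Schmidt70}, for every $\varepsilon>0$ there is $c>0$ such that
\begin{equation}\label{eq:dioph}
|z_1+z_2y+\cdots+z_ry^{r-1}|\ge c\,\|z\|^{1-r-\varepsilon}\qquad\text{for all }z\in\Z^r\setminus\{0\}.
\end{equation}
By \citet{Sprindzuk69}, the same conclusion holds for every $r$ and almost every real $y$.

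\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Here $w_i=(y/s)^i$, and $w_1,\ldots,w_r$ form a basis over $\Q$ of the span of $w_1,\ldots,w_{p-1}$. After a change of $c$, inequality \eqref{eq:dioph} holds for the form $\varphi(z)=\sum_{i=1}^rz_iw_i$. By \eqref{eq:LW}, it suffices to show that the least possible value of $\max_{a\ne b}|d_{ab}-\bar d|$ is $m^{1-r+o(1)}$.

If $g\nmid m$, every design has a pair for which $\bar d-d_{ab}=\sum_{i=1}^{p-1}w_i\{c_i(a,b)-\bar c_i\}$ is nonzero. A fixed integer multiple of this number equals $\varphi(z)$ for some nonzero $z\in\Z^r$ with $\|z\|=O(m)$. The lower bound follows from \eqref{eq:dioph}.

For the upper bound, Lemma~\ref{lem:approx} reduces the task to showing that $\eta_w(H)\le H^{1-r+o(1)}$, where $w=(w_1,\ldots,w_{p-1})$. This is trivial for $r=1$. For $r\ge2$ we use the classical transference argument \citep[see][]{Cassels57}. For $R\ge1$, let
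\[
\mathcal B=\{x\in\mathbb R^r:\ |\varphi(x)|\le R^{1-r},\ |x_2|\le R,\ldots,|x_r|\le R\}.
\]
This symmetric convex body has volume $2^r/w_1$, and its points have norm $O(R)$. Let $\lambda_1\le\cdots\le\lambda_r$ be its successive minima with respect to $\Z^r$. If $\lambda\le1$ and $\lambda\mathcal B$ contains a nonzero integer point, then \eqref{eq:dioph} gives $\lambda R^{1-r}\ge c'R^{1-r-\varepsilon}$ for a constant $c'\in(0,1]$. Hence $\lambda_1\ge c'R^{-\varepsilon}$. Minkowski's second theorem gives $\lambda_1\cdots\lambda_r\le w_1$, and so $\lambda_r=O(R^{r\varepsilon})$.

Given $|\beta|\le1$, express $x=(\beta/w_1,0,\ldots,0)$ in terms of $r$ linearly independent integer points of $\lambda_r\mathcal B$, and round the coefficients. This yields $z\in\Z^r$ with $z-x\in r\lambda_r\mathcal B$. Consequently,
\[
\|z\|=O(R^{1+r\varepsilon}),\qquad|\beta-\varphi(z)|=O(R^{1-r+r\varepsilon}).
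\]
Since $\varepsilon>0$ is arbitrary, the required bound on $\eta_w$ follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ally}]
If $m$ is a large multiple of $N$, Theorem~\ref{thm:period} with transcendental $y$ gives a balanced design, by Example~\ref{ex:exp}. This design is optimal for all weights.

Conversely, fix distinct irrational numbers $y_1,\ldots,y_{p-1}$ in $(0,1)$. For each of them $w_2/w_1$ is irrational. By Lemma~\ref{lem:approx} and \eqref{eq:LW}, its optimal designs satisfy $\max_{a\ne b}|d_{ab}-\bar d|\to0$ as $m\to\infty$. For a common optimal design and any pair $a\ne b$, the polynomial $\sum_{i=1}^{p-1}\{c_i(a,b)-\bar c_i\}T^i$ is therefore $o(1)$ at the $p-1$ distinct nonzero points $y_j/s$. By interpolation, all its coefficients are $o(1)$. But $|c_{p-1}(a,b)-m/N|\ge1/N$ unless $N\mid m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SD}]
Here $N=s^2+s+1$. For distinct levels, $f$ equals $1$, $1+s^{-1}$ or $1+s^{-1}+s^{-2}$ according as they share exactly $0$, $1$ or $2$ leading digits. For $a\ne b$, the product in \eqref{eq:SD} is thus $\exp\{\theta_1c_1(a,b)+\theta_2c_2(a,b)\}$, where
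\[
\theta_1=\log\frac{s+1}{s},\qquad\theta_2=\log\frac{N}{s(s+1)}.
\]
These numbers are linearly independent over $\Q$, because $N>1$ is coprime to $s(s+1)$. Put $\ell_{ab}=\sum_{i=1}^2\theta_i\{c_i(a,b)-\bar c_i\}$. The diagonal terms of \eqref{eq:SD} do not depend on the design, and $\sum_{a\ne b}\ell_{ab}=0$. Hence minimizing $\SD$ is equivalent to minimizing
\[
\Psi(D)=\sum_{a\ne b}\bigl(e^{\ell_{ab}}-1-\ell_{ab}\bigr).
\]
By Lemma~\ref{lem:approx}, the minimum of $\Psi$ tends to zero as $m\to\infty$.

On the other hand $g=1$, so for large $m$ every minimizer of $\PSD$ is equidistant by Theorem~\ref{thm:period}. It satisfies $s\{c_1(a,b)-\bar c_1\}+\{c_2(a,b)-\bar c_2\}=0$. If $N\nmid m$, then for every pair
\[
|\ell_{ab}|=\Bigl|\theta_2-\frac{\theta_1}{s}\Bigr|\,\Bigl|c_2(a,b)-\frac mN\Bigr|\ge\frac1N\Bigl|\theta_2-\frac{\theta_1}{s}\Bigr|>0 .
\]
Thus $\Psi$ is bounded below on these designs by a positive constant independent of $m$. For large $m$, none of them minimizes $\SD$.
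\end{proof}

\end{document}
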